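# The Exact Regret of Heterogeneous Multi-Agent Bandits over Erdős–Rényi Networks, from Few Agents to Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret, including its leading constant, of heterogeneous multi-agent bandits with rewards in a finite set. The result is uniform in the number of agents $N$ and the number of arms $K$, provided that $NK=T^{o(1)}$, where $T$ is the horizon. The cost of a suboptimal arm is the value of a one-agent stopping problem with a rate–distortion constraint. For $N=o(\log T)$ it reduces to the Graves–Lai constant. Outside that range the Graves–Lai constant is in general unattainable, and it can be too small by an arbitrarily large factor. The Lai–Robbins constant of the pooled arms can be too large by an arbitrarily large factor, for every $N$. We give a distributed algorithm for Erdős–Rényi random networks that knows neither the base graph nor the link probability $p$. It matches our lower bound up to an additive network term that does not depend on $T$ or $K$. For a complete base graph and fixed $K$, it is asymptotically optimal whenever $p(N+\log T)\to\infty$. No policy attains the same bound when $p(N+\log T)\to0$.

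## 1 Introduction

In a heterogeneous multi-agent multi-armed bandit (MA-MAB), $N$ agents face the same $K$ arms, but each agent has its own reward distribution on each arm. The value of an arm is the average of its local means, so the agents must exchange information to find the best arm [Zhu et al., 2021].

The links that carry this information may be unreliable. Xu and Klabjan [2023] studied dense Erdős–Rényi graphs. Liu et al. [2025] allowed any connected base graph, each edge of which is present in each round with any probability $p$. They proved the regret bound
$$O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{N^2\log T}{p\lambda_{\mathcal G}}+\frac{KN^2\log (NT)}{p}\Big),\tag{1}$$
where $\Delta_k$ is the gap of arm $k$ and $\lambda_{\mathcal G}$ is the algebraic connectivity of the base graph. They also proved a lower bound of the order of the first term, for Gaussian rewards and fixed $N$. They interpret that term as the regret of a single learner who receives all the rewards.

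This leaves the optimal regret open in two ways. First, the single learner is not the right benchmark. Agents know who observed which reward, and they can spend more pulls where rewards are noisy. Second, the classical theory that accounts for such structure [Graves and Lai, 1997] fixes $N$ and lets $T$ grow. It therefore treats learning each agent's distribution as free. This is no longer accurate when $N$ is comparable to $\log T$, because an agent should then pull a bad arm only a few times, or never. That regime is the usual one: the experiments of Liu et al. have $10\le N\le20$ and $\log T\approx9$. We ask: *what is the optimal regret when the number of agents need not be small compared with $\log T$, and can it be attained over a random network?*

**Contribution.** We answer with a single formula. Let $\nu$ be the empirical distribution of the agents' reward laws on a suboptimal arm. An agent with law $\theta\sim\nu$ draws a random number $\tau$ of rewards and reports a score $S$. To first order, the arm must be pulled
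$$\inf\Big\{N\,\mathbb E_\nu\tau\ :\ N\,\mathbb E_\nu S\ge\log T,\ \ \lambda\ge0,\ \ \mathbb E_\theta e^{S}\le e^{\lambda(\mu^*-m(\theta))}\text{ for every law }\theta\Big\}$$
times, where $m(\theta)$ is the mean of $\theta$ and $\mu^*$ is the best global mean. One further constraint accounts for the uninformed first round.

1. We prove this lower bound for consistent policies, averaged over which agent has which law, even if communication is free (Theorem 5.8). This is the main technical step.
2. We give a distributed algorithm that attains it up to an additive network term (Theorem 5.3 and Corollary 5.9).
3. We show that the Graves–Lai constant is attainable on all instances only if $N=o(\log T)$. We also show that heterogeneity never raises the leading term and can lower it by any factor (Section 6).

## 2 Related Works

**Distributed multi-agent bandits.** Martínez-Rubio et al. [2019] reach the centralized order of regret with homogeneous rewards. Zhu et al. [2021], Xu and Klabjan [2023] and Liu et al. [2025] give logarithmic bounds with heterogeneous rewards. Peng [2026] uses flooding for non-stationary rewards, and Qiu et al. [2026] treat adversarial losses. For a fixed number of agents with a server, Réda et al. [2022] give a Gaussian lower bound of Graves–Lai type, and Shidani and Vakili [2023] match its order. We know of no sharp result for heterogeneous rewards in which $N$ grows like $\log T$ or faster.

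**Instance-optimal learning.** Sharp constants for fixed models go back to Lai and Robbins [1985], Burnetas and Katehakis [1996] and Graves and Lai [1997]. Garivier et al. [2019] and Wagenmaker and Foster [2023] study how these constants can mislead at moderate horizons. We follow Simchowitz et al. [2017] in averaging a lower bound over permutations of an instance. Our algorithm has the estimate, test and commit structure of Lattimore and Szepesvári [2017] and Dong and Ma [2023].

**Sequential testing.** Our test statistic is an e-value, and Lemma 5.7 is related to the duality of Grünwald et al. [2024]. Spertus et al. [2024] combine betting scores across strata to test a stratified mean. Lee and Valiant [2021] use per-coin stopping rules to estimate a mixture of coins. Lemma A.3 is an elementary case of the approximation of permanents with few distinct columns [Anari et al., 2021].

## 3 Setting and Notations

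**General notations.** Write $L=\log T$. Rewards lie in a known finite set $\mathcal X$ with $\{0,1\}\subseteq\mathcal X\subset[0,1]$. Let $\Theta$ be the simplex of laws on $\mathcal X$. For a probability measure $\nu$ on $\Theta$, let $\bar\theta_\nu=\int\theta\,d\nu$ be the pooled law. For a finite word $w$ over $\mathcal X$, put
$$p_\theta(w)=\prod_j\theta(w_j),\qquad q_\nu(w)=\int p_\theta(w)\,d\nu(\theta).$$
The metric $d(\nu,\nu')=\sup_w2^{-|w|}|q_\nu(w)-q_{\nu'}(w)|$ induces weak convergence.

**Multi-agent multi-armed bandit.** There are $N\ge2$ agents and $K\ge2$ arms. In each round every agent pulls one arm and then exchanges messages with its current neighbors. A pull of arm $k$ by agent $i$ returns an independent reward with law $\theta_{i,k}$.

The *population* of arm $k$ is $\nu_k=\frac1N\sum_i\delta_{\theta_{i,k}}$, and its global mean is $\mu_k=\frac1N\sum_im(\theta_{i,k})$. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. Let $T_k$ count the pulls of arm $k$ by all agents in $T$ rounds. The regret is
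$$\mathrm{Reg}_T=\sum_k\Delta_k\,\mathbb ET_k .$$

**Assumption 3.1 (Erdős–Rényi network).** The base graph $\mathcal G$ is connected. Each of its edges is active in each round independently with probability $p\in(0,1]$. Agents know $N$, $K$, $T$ and their own index. Message length is unrestricted.

Let $F$ be the number of rounds until every agent has heard from every other when all messages are relayed, and let $D=\mathbb EF$.

Let $\mathcal I_\delta$ be the set of instances with a unique best arm $k^*$, all other gaps at least $\delta$, and $\mu^*\le1-\delta$. All limits are taken as $T\to\infty$ with $\mathcal X$ and $\delta$ fixed. The quantities $N,K,\mathcal G,p$ may depend on $T$ in any way such that $\log(NK)=o(L)$. All error terms are uniform over $\mathcal I_\delta$.

**Definition 3.2 (Probe).** A *probe* is a procedure that one agent runs on one arm using private coins. It draws $\tau\ge0$ rewards, where $\tau$ is a bounded randomized stopping time. It outputs a score $S\in[-\infty,\infty)$ that is bounded above. It is *valid at level $y$* if, for some $\lambda\ge0$,
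$$\mathbb E_\theta e^S\le e^{\lambda(y-m(\theta))}\qquad\text{for all }\theta\in\Theta.\tag{2}$$

Suppose all agents independently run a valid probe on an arm whose global mean is at least $y$. Then $\mathbb E\exp(\sum_iS_i)\le1$. A large total score is therefore evidence that the global mean is below $y$.

Write $\mathbb E_\nu=\int\mathbb E_\theta\,d\nu(\theta)$. For $\sigma\in[0,1]$, define
$$n^*(\nu,y,\sigma)=\inf\big\{N\mathbb E_\nu\tau:\ (\tau,S)\text{ valid at level }y,\ N\mathbb E_\nu S\ge L,\ \mathbb P(\tau\ge1)\ge\sigma\big\},\tag{3}$$
$$\mathrm{Opt}=\sum_{k\ne k^*}\Delta_k\,n^*(\nu_k,\mu^*,1/K).$$
The last constraint in (3) reflects round 1, in which an uninformed agent pulls each arm with probability $1/K$. Dropping it lowers $\mathrm{Opt}$ by at most $N$, since it can always be met by adding an ignored pull.

Call $(\nu,y)$ *admissible* if $m(\bar\theta_\nu)+\delta\le y\le1-\delta$.

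## 4 Algorithm: Probe and Certify

The algorithm guesses the best arm and estimates the population of every other arm. It does not estimate the law of each agent. It then uses the cheapest reliable probe to rule out each of the other arms.

To *post* a message is to flood it through the network. An agent starts a stage once it holds every agent's post from the previous stage. While waiting, it pulls a default arm and discards the reward. The default is the leader $\hat k$ once that is known. Before then, it is the arm with the largest total round-1 reward among the other agents it has met directly.

Set
$$u=\Big(\frac{L}{\log(NKL)}\Big)^{1/5},\qquad M=\lceil u^3\log(NKL)\rceil,\qquad H=\lceil\log_2u\rceil .$$
Then $u\to\infty$ and $MH=o(L)$.

**Algorithm 1 (Probe and Certify).**

1. **Leader.** For $t_0=\lceil KM/N\rceil$ rounds, pull independent uniformly random arms. Post the reward totals. Let $\hat k$ be the arm with the largest total over all agents. Agent 1 also posts, for each arm, a list of $M$ independent uniformly random agents.

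2. **Pilot.** For each occurrence in the list of arm $k$, draw a word of $H$ rewards from arm $k$. Also pull $\hat k$ exactly $\lceil L^2\rceil$ times. Post the results. Let $\hat y$ be the average of all these last rewards, minus $\sqrt{\log(NKT)/(2NL^2)}$. Let $\hat q_k(w)$ be the fraction of pilot words of arm $k$ that begin with $w$, and put
$$\mathcal U_k=\{\nu:\ |q_\nu(w)-\hat q_k(w)|\le1/u\text{ for all }|w|\le H\}.$$

3. **Probe.** For $k\ne\hat k$, call a probe *feasible* if:
   - it is valid at level $\hat y$, with $\tau\le L^2$ and $\mathbb P(\tau\ge1)\ge1/K$;
   - $\mathbb P(\sum_iS_i<\log(NKT))\le e^{-M}$ for every $N$-tuple of laws whose population lies in $\mathcal U_k$.

   By a fixed common rule, choose a feasible probe that minimizes $\sup_{\nu\in\mathcal U_k}N\mathbb E_\nu\tau$ to within 1. Run it, reusing round 1 as described below, and post the score.

4. **Commit.** If every $k\ne\hat k$ has a feasible probe and total score at least $\log(NKT)$, pull $\hat k$ forever.

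5. **Fallback.** Otherwise run phases $j=1,2,\dots$, starting with all arms. In phase $j$, pull each remaining arm $2^j$ times and post the averages. Drop every arm whose global average trails the best by more than $2\sqrt{\log(2NKT^2)/(2^{j+1}N)}$. Commit when one arm remains.

Round 1 is reused as follows. Let $a=\mathbb P(\tau\ge1)$. An agent that pulled $k$ in round 1 runs the probe conditioned on $\tau\ge1$, using that reward as its first. Any other agent runs it conditioned on $\tau\ge1$ with probability $(a-1/K)/(1-1/K)$, and conditioned on $\tau=0$ otherwise. For a fixed probe, this produces $N$ independent runs with the correct law.

## 5 Regret Analyses

The proofs are in Appendix B.

### 5.1 Upper Bound

Definition (3) involves only expectations and assumes that $\nu$ and $y$ are known. The first lemma shows that almost the same cost buys a reliable test that tolerates errors in both.

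**Lemma 5.1 (Robust probes).** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all large $T$, all $N$ and $\sigma$, and all admissible $(\nu,y)$, some probe is valid at level $y-c$, has $\tau\le L^2$ and $\mathbb P(\tau\ge1)\ge\sigma$, and satisfies
$$N\mathbb E_{\nu'}\tau\le(1+\varepsilon)\,n^*(\nu,y,\sigma),\qquad \mathbb P\Big(\sum_iS_i<(1+c)L\Big)\le e^{-cL}$$
for every $N$-tuple of laws whose population $\nu'$ has $d(\nu,\nu')\le c$.

The second lemma is a standard type of flooding estimate. Let $d_{\max}$ be the largest degree of $\mathcal G$.

**Lemma 5.2.** Let $\gamma=p\lambda_{\mathcal G}/(1+pd_{\max})$. Then $\mathbb P(F>t)\le N^3e^{-\gamma t/4}$ for every integer $t\ge0$. Hence $D=O\big((d_{\max}+1/p)\log N/\lambda_{\mathcal G}\big)$.

**Theorem 5.3.** On every instance in $\mathcal I_\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le(1+o(1))\,\mathrm{Opt}+2ND .$$
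If $\mathcal G$ is complete and $K$ is fixed, then
$$\mathrm{Reg}_T\le(1+o(1))\,\mathrm{Opt}+O(1/p).$$

**Remark 5.4 (Comparison of regret bounds).** Proposition 6.1 and Pinsker's inequality give $\mathrm{Opt}\le\sum_{k\ne k^*}L/(2\Delta_k)+N$. Unlike the network terms in (1), ours contain neither $\log T$ nor $K$. On the other hand, (1) is a finite-time bound that uses $O(K)$ numbers per message, while we relay whole posts. Arbitrary rewards in $[0,1]$ can be rounded at random to $\mathcal X$ without changing their means. Theorem 5.3 then applies to the rounded instance.

### 5.2 Lower Bound

**Definition 5.5 (Consistent and neutral policies).** A policy, given for each $T$, is *consistent* if for every $\eta>0$ its regret is $T^{o(1)}$ uniformly over instances whose best arm leads all others by at least $\eta$. It is *neutral* if the round-1 pulls are independent and uniform.

**Definition 5.6 (Shuffled instance).** To *shuffle* an instance, permute the laws $(\theta_{i,k})_i$ among the agents uniformly at random, independently for each arm.

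Shuffling preserves the populations, the gaps and $\mathrm{Opt}$. It removes only prior knowledge of which agent has which law.

The classical argument compares the instance with one alternative fixed in advance. That is too weak when most agents have seen only a few rewards, because many assignments of laws to agents explain the same data. We sum over these assignments. The next lemma measures the result.

**Lemma 5.7 (Rate–distortion form).** Fix $\nu$, a level $y<1$ and a bounded stopping rule $\tau$. Let $W$ be the word it draws when $\theta\sim\nu$. Then
$$\sup_{S\text{ valid at }y}\mathbb E_\nu S=\min\Big\{I(\vartheta;W)+\mathbb E\log\frac{q_\nu(W)}{p_\vartheta(W)}\ :\ \mathbb E\,m(\vartheta)\ge y\Big\}.\tag{4}$$
Here $I$ is mutual information, and $\vartheta$ ranges over finitely valued random elements of $\Theta$ coupled with $W$.

**Theorem 5.8.** For every consistent neutral policy and every instance in $\mathcal I_\delta$, the regret averaged over shuffles is at least $(1-o(1))\,\mathrm{Opt}$. Without neutrality it is at least
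$$(1-o(1))\sum_{k\ne k^*}\Delta_k\,n^*(\nu_k,\mu^*,0).$$
Both bounds hold even if all observations are shared after every round.

Since $\mathrm{Opt}=\Omega(KL+N)$ by Proposition 6.1, the two theorems give our main result.

**Corollary 5.9 (Exact regret).** Suppose that one of the following holds.

1. The base graph is arbitrary and $ND=o(K\log T)$.
2. The base graph is complete, $K$ is fixed, and $p(N+\log T)\to\infty$.

Then Algorithm 1 is consistent and neutral, and its regret on every shuffled instance of $\mathcal I_\delta$ is $(1+o(1))\,\mathrm{Opt}$. No consistent neutral policy does better to first order. In case 1, no consistent policy does better.

**Remark 5.10 (Regret and communication).** Case 2 requires only that the expected degree diverge, so the network may be disconnected in nearly every round. The condition is essentially necessary. Take two Bernoulli arms. Give $\lfloor N/2\rfloor$ agents the means $(1/2,1/2)$. Give all the others $(3/4,1/4)$ in one instance and $(1/4,3/4)$ in another. An agent of the first kind has no link during the first $\lfloor1/(2Np)\rfloor$ rounds with probability at least $1/2$, and until its first link it cannot distinguish the instances. One instance therefore has regret $\Omega(\min\{1/p,NT\})$. If $p(N+\log T)\to0$, this is much larger than $\mathrm{Opt}=O(N+L)$.

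## 6 Examples

We compare (3) with the two classical constants. The proofs are in Appendix C. Let
$$\mathrm{KL}_{\inf}(\theta,y)=\min\{\mathrm{KL}(\theta,\theta'):m(\theta')\ge y\},\qquad U_\kappa(\theta)=\max\{m(\theta'):\mathrm{KL}(\theta,\theta')\le\kappa\}.$$
The function $\kappa\mapsto\int U_\kappa\,d\nu$ is continuous, concave and nondecreasing, and runs from $m(\bar\theta_\nu)$ to 1. For admissible $(\nu,y)$ there is thus a unique $\kappa=\kappa(\nu,y)$ with $\int U_\kappa\,d\nu=y$.

**Proposition 6.1.** For admissible $(\nu,y)$, we have $2\delta^2\le\kappa\le\log(4|\mathcal X|/\delta)$ and
$$\max\Big\{\frac L\kappa,\ \sigma N\Big\}\le n^*(\nu,y,\sigma)\le\max\Big\{\frac L{\mathrm{KL}_{\inf}(\bar\theta_\nu,y)},\ \sigma N\Big\}.$$
If $N=o(L)$, then $n^*=(1+o(1))L/\kappa$.

The quantity $L/\kappa$ is the Graves–Lai value. The quantity $L/\mathrm{KL}_{\inf}$ is the Lai–Robbins value of the pooled arm. The two agree when all agents have the same law. So, for a given pooled law, the homogeneous population is the hardest.

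**Proposition 6.2 (Polarized agents).** Suppose half the agents always receive 0 and half always receive 1. Let $y=1/2+\Delta$ with $0<\Delta\le1/4$. Then $\kappa=-\log(1-2\Delta)$ and
$$\frac L\kappa+\min\Big\{\frac N4,\frac L{22\Delta^2}\Big\}\le n^*(\nu,y,0)\le\min\Big\{\frac{3N}2+\frac L{2\Delta},\ \frac L{2\Delta^2}\Big\}.$$

The regret caused by this arm has three regimes.

| Number of agents | Order of $\Delta\,n^*$ |
|---|---|
| $N\le(\log T)/\Delta$ | $\log T$ |
| $(\log T)/\Delta\le N\le(\log T)/\Delta^2$ | $N\Delta$ |
| $N\ge(\log T)/\Delta^2$ | $(\log T)/\Delta$ |

For fixed $\Delta$, we have $n^*\sim L/\kappa$ if and only if $N=o(\log T)$. In the last regime, the Graves–Lai value is too small by a factor of order $1/\Delta$. Since $\sigma=0$ here, this is not an effect of round 1.

**Proposition 6.3 (Rare noisy agents).** Let $\mathcal X=\{0,1/2,1\}$ and let $j\ge4$ be an integer. Suppose a fraction $1/j$ of the agents receive fair $\{0,1\}$ coin flips and the rest always receive $1/2$. Let $y=1/2+\Delta$ with $0<\Delta\le1/j^2$. Then, for every $N$,
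$$n^*(\nu,y,0)\le\frac{22}{j}\cdot\frac L{\mathrm{KL}_{\inf}(\bar\theta_\nu,y)}.$$

Thus pooling can lose an arbitrarily large factor, even when there are far more agents than pulls of the arm.

## 7 Conclusion and Future Work

Formula (3) gives the optimal regret of heterogeneous MA-MAB from a constant number of agents up to $T^{o(1)}$ agents. Under the conditions of Corollary 5.9, a random network attains it. The result is a first-order asymptotic for finite reward sets and gaps bounded away from zero, and we do not claim that choosing a probe is computationally efficient. Natural next steps are finite-time bounds, short messages, and a theory for instances in which an agent's law on one arm predicts its law on another.

## Appendix A: Auxiliary results

For a stopping rule, let $r(w)$ be the probability that it stops exactly at $w$ when the rewards begin with $w$. Under $\theta$, the stopped word has law $r(w)p_\theta(w)$. For nonempty $w$ we have $r(w)\le\mathbb P(\tau\ge1)$. Given the stopped word, the law of the coins does not depend on $\theta$.

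**Lemma A.1 (Operations on probes).**

1. Running two probes valid at level $y$ in succession and adding their scores gives a probe valid at level $y$.
2. Subtracting $\lambda\eta$ from the score of a probe satisfying (2) makes it valid at level $y-\eta$.
3. Suppose $b\ge0$ and $\mathbb E_\theta e^S\le1+b(y-m(\theta))$ for all $\theta$. For real $s\ge0$, run the probe $\lfloor s\rfloor$ or $\lceil s\rceil$ times, with mean $s$, and add the scores. The result is valid at level $y$ with $\lambda=sb$.
4. A probe satisfying (2) obeys, for all $\theta,\theta'$,
$$\mathbb E_\theta S\le\lambda(y-m(\theta'))+\mathrm{KL}(\theta,\theta')\,\mathbb E_\theta\tau.\tag{5}$$
If $y\le1-\delta/2$ and $\mathbb E_\nu S\ge0$, then $\lambda\le B\,\mathbb E_\nu\tau$, where $B=\frac4\delta\log\frac{4|\mathcal X|}\delta$.

*Proof.* Parts 1–3 follow from independence and $1+z\le e^z$. Inequality (5) is the Gibbs variational inequality combined with Wald's identity for the divergence. Let $\theta^\circ$ be the point mass at 1, mixed with weight $\delta/4$ with the uniform law. Then $m(\theta^\circ)\ge1-\delta/4$ and $\mathrm{KL}(\theta,\theta^\circ)\le\log(4|\mathcal X|/\delta)$. Taking $\theta'=\theta^\circ$ in (5) and averaging over $\nu$ bounds $\lambda$. ∎

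The *pooled probe* draws one reward $X$ and outputs $S=\log(1+b(y-X))$. Part 3 applies to it. Honda and Takemura [2010] show that, for $m(\theta)<y<1$,
$$\mathrm{KL}_{\inf}(\theta,y)=\max_{0\le b\le1/(1-y)}\mathbb E_\theta\log(1+b(y-X)).$$
For admissible $(\nu,y)$, the best $b$ therefore gives $\mathbb E_\nu S=\mathrm{KL}_{\inf}(\bar\theta_\nu,y)\ge2\delta^2$. The choice $b=\delta/2$ gives $|S|\le1$ and $\mathbb E_\nu S\ge\delta^2/4$, because $\log(1+z)\ge z-z^2$ for $z\ge-1/2$.

**Lemma A.2 (Long probes).** The function $\kappa(\nu,y)$ is continuous on admissible pairs. For $0<\kappa'<\kappa(\nu,y)$, there is a probe with $\tau\ge1$ and bounded score that is valid at some level $y'<y$ and has $\mathbb E_\nu S>\kappa'\,\mathbb E_\nu\tau$.

*Proof.* Use Lagrange duality with multiplier $t$ for the total mass and $v$ for the divergence constraint. Slater's condition holds, so
$$U_{\kappa'}(\theta)=\inf_{t>1,\,v>0}f(\theta;t,v),\qquad f(\theta;t,v)=t-v+v\Big(\kappa'-\mathbb E_\theta\log\frac{t-X}v\Big).$$
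Each $f$ is affine in $\theta$, so $U_{\kappa'}$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous [Rockafellar, 1970, Theorem 10.2]. Hence $\int U_{\kappa'}d\nu$ is continuous in $\nu$ for every $\kappa'>0$. It is strictly increasing in $\kappa'$ while below 1, so $\kappa(\nu,y)$ is continuous.

Choose $y'$ with $\int U_{\kappa'}d\nu<y'<y$. By monotone convergence, there is a finite set of rational pairs $(t,v)$ over which $\int\min f\,d\nu<y'$. The probe first draws $h$ rewards and picks the pair in this set that minimizes $f$ at their empirical law. For large $h$, we have $\mathbb E_\nu f(\theta;t,v)<y'$.

Let $\lambda$ be a common multiple of the denominators of the values $v$. The probe draws $\lambda v$ further rewards and outputs
$$S=\lambda(y'-t+v)+\sum_{j=1}^{\lambda v}\log\frac{t-X_j}v .$$
Since $((t-m(\theta))/v)^{\lambda v}\le e^{\lambda(t-m(\theta)-v)}$, it is valid at level $y'$. Finally,
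$$\mathbb E_\nu[S-\kappa'\tau]=\lambda(y'-\mathbb E_\nu f)-\kappa'h,$$
which is positive for large $\lambda$. ∎

**Lemma A.3 (Shuffling and independent sampling).** Let $\nu$ be the population of $\theta_1,\dots,\theta_N$, and let the words $w_1,\dots,w_N$ have total length at most $n$. For a uniformly random permutation $\varsigma$,
$$\mathbb E\prod_ip_{\theta_{\varsigma(i)}}(w_i)\le e^{o(n)}\prod_iq_\nu(w_i),$$
where the term $o(n)$ depends only on $n$ and $|\mathcal X|$.

*Proof.* Group the words by their letter counts into classes $j=0,\dots,J$ of sizes $n_j$, with class 0 holding the empty words. Separating words of length at most $\ell$ from longer ones gives $J\le(\ell+1)^{|\mathcal X|}+n/\ell$. Taking $\ell=n^{1/(|\mathcal X|+1)}$ gives $J\log n=o(n)$.

Let $f_j(\theta)$ be the likelihood of a word in class $j$, and let $\bar f_j=\int f_j\,d\nu$. We may assume that all $\bar f_j>0$, since otherwise both sides vanish. The left side equals $\prod_jn_j!/N!$ times the coefficient of $\prod_jz_j^{n_j}$ in
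$$\prod_i\sum_jz_jf_j(\theta_i).$$
At $z_j=n_j/(N\bar f_j)$ this polynomial is at most 1, by the AM–GM inequality. Its coefficients are nonnegative, so the one we need is at most $\prod_jz_j^{-n_j}$.

Put $\phi(s)=s!\,e^s/s^s$. This is increasing, and $\phi(s)\le e\sqrt s$ for $s\ge1$. The left side divided by $\prod_iq_\nu(w_i)$ is thus at most $\prod_j\phi(n_j)/\phi(N)\le(e\sqrt n)^J$. ∎

## Appendix B: Omitted details in Section 5

We use the inequalities of Proposition 6.1, whose proof needs only Appendix A. In particular, $n^*=\Omega(L)$.

### Proof of Lemma 5.1

The conclusion becomes weaker as $c$ decreases. It therefore suffices to show that every sequence of inputs with $T\to\infty$ has a subsequence along which some fixed $c$ works. Put $s=n^*/N$. We may assume that $s\to\infty$ or that $s$ is bounded.

**Case 1: $s\to\infty$.** Then $n^*=O(L)$ and $N=o(L)$. Pass to a subsequence with $(\nu,y)\to(\nu_\infty,y_\infty)$. Take the probe of Lemma A.2 for this limit, with $\kappa'$ close to $\kappa(\nu_\infty,y_\infty)$. Repeat it
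$$\Big\lceil\frac{(1+\varepsilon/4)L}{N\,\mathbb E_{\nu_\infty}S}\Big\rceil$$
times. Under $\nu_\infty$, the agents' expected total score is at least $(1+\varepsilon/4)L$. Their expected total number of pulls is at most
$$(1+\varepsilon/4+o(1))\frac L{\kappa'}\le(1+\varepsilon/2)\frac L{\kappa(\nu,y)}\le(1+\varepsilon/2)\,n^*.$$
The mean cost and mean score of the fixed probe are continuous in the population. The total score is a sum of $\Theta(L)$ independent bounded variables. Hoeffding's inequality gives the claim for small $c$.

**Case 2: $s$ is bounded.** Constants $C$ may depend on this bound, on $\delta$ and on $\mathcal X$. Take a probe feasible in (3) with $\mathbb E_\nu\tau\le(1+\varepsilon/4)s$. By Lemma A.1, $\lambda\le2Bs$. With $\psi(z)=e^z-1-z\ge0$,
$$\mathbb E_\nu\psi(S)\le e^\lambda-1\le Cs.\tag{6}$$

Fix $V\ge2$ and an integer $R\ge1$. Stop the probe after at most $R$ rewards. Let $S'$ be $S$ clipped to $[-V,V]$ if $\tau\le R$, and let $S'=-V$ otherwise. We check the mean, the validity and the second moment of $S'$.

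*Mean.* We have $(z-V)_+\le\psi(z)/V$ and $\mathbb P_\nu(\tau>R)\le2s/R$. So
$$\mathbb E_\nu S'\ge\mathbb E_\nu S-Cs/V-4Vs/R .$$

*Validity.* The law of $S$ on $\{\tau=0\}$ does not depend on $\theta$, and $\psi\ge1$ on $(-\infty,-2]$. By (6), for every $\theta$,
$$\mathbb E_\theta e^{S'}\le\mathbb E_\theta e^S+e^{-V}\big(\mathbb P(\tau\ge1)+\mathbb P(\tau=0,S<-2)\big)\le\exp\big(\lambda(y-m(\theta))+Cse^{-V}\big).$$
The last step uses that $\lambda$ is bounded.

*Second moment.* We have $\min\{z^2,V^2\}\le C_V\psi(z)$ for a constant $C_V$. Splitting on whether $\tau=0$ gives $\mathbb E_\theta S'^2=O(s)$ for every $\theta$.

Now append the pooled probe with $b=\delta/2$, run $\varepsilon s/4$ times on average. This raises the mean score by at least $\varepsilon\delta^2s/16$. Then subtract a constant $Cse^{-V}+Ccs$, which makes the probe valid at level $y-c$. Choose $V$ large, then $R$ large and $c$ small, so that all losses in the mean total at most $\varepsilon\delta^2s/32$.

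The resulting probe satisfies
$$N\mathbb E_\nu\tau\le(1+\varepsilon/2)\,n^*,\qquad N\mathbb E_\nu S\ge L+\varepsilon\delta^2n^*/32 .$$
Its length and score are bounded uniformly along the sequence. Its second moment is $O(s)$ under every $\theta$, and $\sigma\le\mathbb P(\tau\ge1)=O(s)$.

Since $r(w)\le\mathbb P(\tau\ge1)$ for nonempty $w$, replacing $\nu$ by $\nu'$ changes the two displayed expectations by $O(n^*d(\nu,\nu'))$. Decrease $c$ if needed. The total score has variance $O(n^*)$, so by Bernstein's inequality it exceeds $L+\varepsilon\delta^2n^*/100$ except with probability $e^{-\Omega(n^*)}$. As $n^*=\Omega(L)$, the lemma follows. ∎

### Proof of Lemma 5.2

Fix a source, and suppose $a<N$ agents hold its message. An uninformed agent with $j$ informed base neighbors receives it in the next round with probability $1-(1-p)^j\ge pj/(1+pd_{\max})$, independently of the other uninformed agents. At least $\lambda_{\mathcal G}a(N-a)/N$ edges leave the informed set. So the number $Z$ of newly informed agents has $\mathbb EZ\ge\gamma a(N-a)/N$.

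Write $Z$ as a sum of independent indicators and apply Jensen's inequality to each term. Using $\gamma\le2$,
$$\mathbb E\frac Z{a+Z}\ge\frac{\mathbb EZ}{a+1+\mathbb EZ}\ge\frac{\gamma(N-a)}{4N}.$$
Hence the potential $N/a-1$ shrinks in expectation by a factor $1-\gamma/4$ per round. It starts below $N$ and exceeds $1/N$ until everyone is informed. Markov's inequality and a union bound over sources finish the proof. ∎

### Proof of Theorem 5.3

Generate in advance independent reward sequences and coins for each agent, arm and stage, with separate sequences for default pulls. The posts then do not depend on the links. Given the posts, each flood ends in expectation within $D$ rounds of the last agent's posting.

For an arm $a$, the *$a$-run* is the execution on the same randomness with $\hat k$ forced to equal $a$. In the $a$-run, the chosen probes are independent of round 1 and of the randomness of Stage 3.

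**Wrong commitments.** Fix $a\ne k^*$. In the $a$-run, Hoeffding's inequality gives $\mathbb P(\hat y>\mu_a)\le1/(NKT)$. If $\hat y\le\mu_a\le\mu^*$, then (2) and Markov's inequality show that the total score of $k^*$ reaches $\log(NKT)$ with probability at most $1/(NKT)$. Summing over $a$, Stage 4 commits to a wrong arm with probability at most $2/(NT)$.

In the fallback, all averages are within half the elimination threshold of their means except with probability $1/(NT)$. If they are, it commits to $k^*$ by a phase with $2^j=O(L)$. These exceptional events cost $O(1)$ regret in total.

Apart from them, given any outcome of Stages 1–3, the expected regret is at most $(NKL)^{O(1)}D$. This argument uses only the lower bound on the gaps. Thus the algorithm is consistent when $D=T^{o(1)}$, which holds in both cases of Corollary 5.9.

**The typical run.** In Stage 1, the total of $k^*$ minus the total of $k$ is a sum of $Nt_0$ independent terms in $[-1,1]$. Its mean is at least $\delta Nt_0/K$ and its variance is at most $2Nt_0/K$. Bernstein's inequality gives $\mathbb P(\hat k\ne k^*)\le Ke^{-\delta^2M/6}$.

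In the $k^*$-run, let $\mathcal H$ be the event that $\nu_k\in\mathcal U_k$ for all $k$ and that $\hat y\ge\mu^*-2\sqrt{\log(NKT)/(2NL^2)}$. The pilot words of arm $k$ are independent with law $q_{\nu_k}$, so
$$\mathbb P(\mathcal H^c)\le2K|\mathcal X|^{H+1}e^{-2M/u^2}+1/T .$$
On $\mathcal H$, every element of $\mathcal U_k$ is within distance $2/u$ of $\nu_k$, and $\hat y\ge\mu^*-o(1)$.

Fix $\varepsilon$. Since $M=o(L)$ and $\log(NK)=o(L)$, the probe of Lemma 5.1 is feasible on $\mathcal H$ for large $T$. The chosen probe therefore uses at most $(1+\varepsilon)n^*(\nu_k,\mu^*,1/K)+1$ pulls in expectation, including those of round 1. It fails with probability at most $e^{-M}$.

All these failure probabilities sum to $(NKL)^{-\omega(1)}$, so failures contribute $(NKL)^{-\omega(1)}D$ to the regret. The rest of Stage 1 and the pilot words use $O(KMH)=o(\mathrm{Opt})$ pulls. Pulls of a correct leader cost nothing.

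What remains are the default pulls made before the leader is known. There are at most $ND$ of these in expectation. Letting $\varepsilon\to0$ proves the first bound.

**Complete base graph.** Here $1/\gamma\le1+1/(Np)$, so the failure term is $O(1/p)$. If $N\le4/\delta$, then also $ND=O(1/p)$.

Suppose $N>4/\delta$. After $t$ rounds, an agent has met each other agent independently with probability $1-(1-p)^t\ge\min\{pt,1\}/2$. By Bernstein's inequality as above, the arm it selects from their round-1 rewards is wrong with probability at most $Ke^{-cN\min\{pt,1\}}$, where $c=c(\delta,K)>0$.

The times $1\le t\le1/p$ contribute at most $NK\sum_{t\ge1}e^{-cNpt}\le K/(cp)$. By the Cauchy–Schwarz inequality and Lemma 5.2, later rounds spent waiting for the leader contribute at most
$$N\sqrt K\,e^{-cN/2}\sum_{t\ge0}\sqrt{\mathbb P(F>t)}=O(1/\gamma)=O(1/p).\qquad∎$$

### Proof of Lemma 5.7

Work on the finite set of words with $r(w)>0$. Put $P_\theta=rp_\theta$ and $Q=rq_\nu$. If $\vartheta$ has law $\pi$ and $W$ has conditional laws $Q_\theta$, the objective in (4) equals $\sum_\theta\pi(\theta)\,\mathrm{KL}(Q_\theta,P_\theta)$.

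For a valid $S$, the score $g(w)=\mathbb E[S\mid W=w]$ is valid by Jensen's inequality. The Gibbs inequality gives
$$\langle g,Q_\theta\rangle\le\mathrm{KL}(Q_\theta,P_\theta)+\lambda(y-m(\theta)).$$
Averaging over $\pi$ proves "$\le$".

For the converse, let $\mathcal C$ be the set of triples $(Q',y',v)$ for which some finite mixture satisfies
$$Q'=\sum_j\pi_jQ_j,\qquad y'\le\sum_j\pi_jm(\theta_j),\qquad v\ge\sum_j\pi_j\mathrm{KL}(Q_j,P_{\theta_j}).$$
Components with equal $\theta_j$ can be merged, by convexity of the divergence. The set $\mathcal C$ is convex. Carathéodory's theorem bounds the number of components needed. Compactness, together with nonnegativity and lower semicontinuity of the divergence, then shows that $\mathcal C$ is closed. A law of full support with mean at least $y$ gives a finite objective, so the minimum in (4) is finite and attained.

Let $v$ be below the minimum. Strictly separating $(Q,y,v)$ from $\mathcal C$ gives a vector $g$ and numbers $\lambda,c\ge0$ with
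$$\langle g,Q\rangle+\lambda y-cv>\sup_{(Q',y',v')\in\mathcal C}\big\{\langle g,Q'\rangle+\lambda y'-cv'\big\}.$$
Finiteness of the minimum forces $c>0$, so take $c=1$. By the Gibbs variational formula, the right side is $A=\max_\theta\{\log\mathbb E_\theta e^{g(W)}+\lambda m(\theta)\}$. The score $S=g(W)+\lambda y-A$ is valid at level $y$ and has $\mathbb E_\nu S>v$. ∎

### Proof of Theorem 5.8

Fix a suboptimal arm $k$ and condition on the shuffles of the other arms. Write $\nu=\nu_k$, $q=q_\nu$ and $y=\mu^*$. Let $\sigma=1/K$ if the policy is neutral and $\sigma=0$ otherwise, and put $n^*=n^*(\nu,y,\sigma)$. Let $\mathbb P$ be the law of the transcript when arm $k$ is shuffled.

It suffices to prove $\mathbb ET_k\ge(1-o(1))n^*$ uniformly. Suppose instead that $\mathbb ET_k\le(1-2\varepsilon)n^*$ along some sequence, for a fixed $\varepsilon>0$.

Let $w_i$ be the word of rewards that agent $i$ receives from arm $k$. The likelihood of the transcript depends on the laws $(\theta_i)$ of arm $k$ only through the factor $\prod_ip_{\theta_i}(w_i)$. For every fixed $\eta>0$, consistency and Markov's inequality give
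$$\mathbb P_{\theta'}(T_k\le NT/2)\le e^{-L+o(L)}\qquad\text{whenever }\ \tfrac1N\textstyle\sum_im(\theta'_i)\ge y+\eta,\tag{7}$$
where $\mathbb P_{\theta'}$ refers to the instance in which arm $k$ has the laws $(\theta_i')$.

**Step 0: few agents.** Fix a shuffle and let $\kappa=\kappa(\nu,y)$. Let $\theta'_i$ be a maximizer in $U_\kappa(\theta_i)$, mixed with weight $\eta$ with the point mass at 1. The average mean is then at least $y+\eta\delta$, and $\mathrm{KL}(\theta_i,\theta'_i)\le\kappa-\log(1-\eta)$.

By consistency, $\{T_k\le NT/2\}$ has probability $1-o(1)$ on the original instance. The chain rule for divergence, data processing and (7) give
$$(\kappa-\log(1-\eta))\,\mathbb ET_k\ge(1-o(1))L .$$
As $\eta$ is arbitrary and $\kappa\ge2\delta^2$, we get $\mathbb ET_k\ge(1-o(1))L/\kappa$. By Proposition 6.1, our sequence has no subsequence with $N=o(L)$. So $N\ge\alpha L$ for some fixed $\alpha>0$.

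**Step 1: reductions.** Put $n=(1-\varepsilon)n^*$ and $A_0=\{T_k\le n\}$. Markov's inequality gives $\mathbb P(A_0)\ge\varepsilon$.

By Chebyshev's inequality applied to round 1, at least $\sigma N-o(n^*)$ agents pull arm $k$, with probability $1-o(1)$. This rules out $n^*=\sigma N$. Proposition 6.1 then gives $n^*=\Theta(L)$, with constants depending only on $\delta$ and $\mathcal X$.

Let $\tilde{\mathbb P}$ be the law of the transcript when the $\theta_i$ are independent draws from $\nu$. By Lemma A.3,
$$\mathbb P(A)\le e^{o(L)}\,\tilde{\mathbb P}(A)\qquad\text{for every event }A\subseteq A_0 .\tag{8}$$

**Step 2: extracting a one-agent stopping rule.** Fix a large integer $R$. For $|w|\le R$, let $a_w$ count the agents whose word begins with $w$. For $|w|<R$, let $b_w=\sum_xa_{wx}$ count those who continue after $w$.

Under $\tilde{\mathbb P}$, the posterior of the laws is a product. So when an agent with current word $w$ pulls arm $k$, it receives $x$ with conditional probability $q(wx)/q(w)$. Apply Azuma's inequality to the first $\lfloor n\rfloor$ pulls of the arm, ordered by round and then by agent. Deviations of size $\zeta L$ have probability $e^{-\Omega(\zeta^2L)}$. By (8), on $A_0$ and outside an event of $\mathbb P$-probability $o(1)$,
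$$a_{wx}=b_w\,q(wx)/q(w)+o(L)\qquad\text{for all }x\text{ and all }|w|<R\text{ with }q(w)>0.\tag{9}$$

On $A_0$, the vector $(a_w)$ takes only polynomially many values in $L$. Hence some fixed value satisfies (9) and $b_\emptyset\ge\sigma N-o(L)$, and occurs on an event $A\subseteq A_0$ with $\mathbb P(A)\ge e^{-o(L)}$. By (8),
$$\tilde{\mathbb P}(A)\ge e^{-o(L)}.\tag{10}$$

Use this value to define a stopping rule $\tau\le R$. After a word $w$ with $|w|<R$, continue with probability $b_w/a_w$, and stop if $a_w=0$. Let $Q=rq$ be the law of its stopped word.

By (9) and induction on $|w|$, the probability of reaching $w$ under $\nu$ is $(a_w+o(L))/N$. Let $N_w=a_w-b_w$ be the number of agents whose word is exactly $w$. Then
$$NQ(w)=N_w+o(L)\ \ (|w|<R),\qquad NQ(\emptyset)=N_\emptyset,$$
$$N\mathbb E_\nu\tau\le n+o(L),\qquad N\mathbb P(\tau\ge1)=b_\emptyset\le n .$$

**Step 3: this rule gives too little evidence.** Choose constants $\eta,\beta\in(0,1)$, independent of $R$, with
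$$4\eta\le\delta/2,\qquad 4\eta B\le\varepsilon\delta^2/2,\qquad\beta L\le\varepsilon\delta^2n^*/2 .$$
We claim that every score for $\tau$ that is valid at level $y+4\eta$ has $N\mathbb E_\nu S\le(1-\beta)L$.

Suppose not. Lower its level to $y$. By Lemma A.1, this reduces $N\mathbb E_\nu S$ by at most $4\eta Bn^*$. Append the best pooled probe, run $\varepsilon n^*/(2N)$ times on average. This adds at least $\varepsilon\delta^2n^*$. Finally, add an ignored pull with probability $o(L)/N$ to ensure $\mathbb P(\tau\ge1)\ge\sigma$. The result is feasible in (3) and costs at most $(1-\varepsilon/2+o(1))n^*$, a contradiction.

Lemma 5.7 now provides a coupling with marginal $\pi$ and conditional laws $J(\cdot\mid w)$ such that
$$\sum_\theta\pi(\theta)m(\theta)\ge y+4\eta,\qquad N\sum_wQ(w)c(w)\le(1-\beta)L,\tag{11}$$
where
$$c(w)=\sum_\theta J(\theta\mid w)\log\frac{J(\theta\mid w)\,q(w)}{\pi(\theta)\,p_\theta(w)} .$$

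**Step 4: setting aside a few agents.** Put $k_w=\min\{N_w,\lfloor NQ(w)\rfloor\}$ for $|w|<R$, and $k_w=0$ for $|w|=R$. Given a transcript in $A$, designate $k_w$ agents with word $w$ as *regular*. Every agent with the empty word is regular. The number of other agents is
$$h=N-\sum_wk_w\le n/R+o(L).$$

The weights $d_w=NQ(w)-k_w\ge0$ sum to $h$ and vanish at the empty word. Let $Q_\pi=rq_\pi$. The log-sum inequality gives $c(w)\ge\log(Q(w)/Q_\pi(w))$. Also $N\sum_{w\ne\emptyset}Q_\pi(w)=b_\emptyset\le n$. A second use of the log-sum inequality yields
$$\sum_wd_wc(w)\ge\sum_wd_w\log\frac{d_w}{NQ_\pi(w)}\ge-h\log\frac nh .$$
With (11),
$$\sum_wk_wc(w)\le(1-\beta)L+h\log(n/h).\tag{12}$$
Since $n=O(L)$ and $N\ge\alpha L$, we may take $R$ so large that, for large $T$,
$$h\le\eta N,\qquad h\log\frac n{\eta h}\le\frac{\beta L}2 .\tag{13}$$

**Step 5: a mixture of alternatives.** Define a random instance for arm $k$ as follows. Each agent is independently *marked* with probability $\eta$. A marked agent draws its law from $\nu$, and an unmarked agent draws its law from $\pi$. Let $\mathbb P'$ be the joint law of this instance and the transcript.

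Let $E$ be the event that the means of the unmarked agents sum to at least $N(y+\eta)$. All means are nonnegative, so (7) gives
$$\mathbb P'(A\cap E)\le e^{-L+o(L)}.\tag{14}$$

We bound the same probability from below by importance sampling. Fix a transcript in $A$. Mark every irregular agent. Independently mark each regular agent with probability $\eta$, and otherwise draw $\vartheta_i\sim J(\cdot\mid w_i)$. Write $\mathbf P,\mathbf E$ for this auxiliary experiment, and set
$$\xi=h\log\frac1\eta+\sum_{i\text{ unmarked}}\log\frac{J(\vartheta_i\mid w_i)\,q(w_i)}{\pi(\vartheta_i)\,p_{\vartheta_i}(w_i)} .$$

Under $\mathbb P'$, a marked agent contributes the factor $\eta q(w_i)$ to the likelihood, and an unmarked agent contributes $(1-\eta)\pi(\vartheta_i)p_{\vartheta_i}(w_i)$. Under $\tilde{\mathbb P}$, every agent contributes $q(w_i)$. So at this transcript, the density of $\mathbb P'(\,\cdot\cap E)$ with respect to $\tilde{\mathbb P}$ is at least $\mathbf E[\mathbb 1_Ee^{-\xi}]$.

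We need three estimates, each uniform over $A$.

- By (11) and (13), the expected sum of the unmarked means is at least $(1-\eta)(N(y+4\eta)-h)\ge N(y+2\eta)$. Hoeffding's inequality gives $\mathbf P(E)\to1$.
- By (12) and (13), $\mathbf E\xi=h\log(1/\eta)+(1-\eta)\sum_wk_wc(w)\le(1-\beta/2)L$.
- For nonempty $w$ we have $k_w\le Nr(w)q(w)\le nq(w)$. Hence
$$\mathbf Ee^{-\xi}\le\prod_wq(w)^{-k_w}\le\exp\Big(n\sum_{|w|<R}q(w)\log\frac1{q(w)}\Big)=e^{O(L)} .$$

Jensen's inequality on $E^c$ gives
$$\mathbf E[-\xi\mathbb 1_{E^c}]\le\mathbf P(E^c)\log\frac{\mathbf Ee^{-\xi}}{\mathbf P(E^c)}\le o(L).$$
Thus $\mathbf E[\xi\mid E]\le(1-\beta/2+o(1))L$. Jensen's inequality on $E$ then gives $\mathbf E[\mathbb 1_Ee^{-\xi}]\ge e^{-(1-\beta/2+o(1))L}$. Integrating over $A$ and using (10),
$$\mathbb P'(A\cap E)\ge e^{-(1-\beta/2+o(1))L}.$$
This contradicts (14). ∎

## Appendix C: Omitted details in Section 6

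We use the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ for the Bernoulli divergence.

### Proof of Proposition 6.1

In (5), take $\theta'$ to be a maximizer in $U_\kappa(\theta)$ and average over $\nu$. This gives $\mathbb E_\nu S\le\kappa\,\mathbb E_\nu\tau$, so $n^*\ge L/\kappa$. The bound $n^*\ge\sigma N$ is immediate. The upper bound follows by repeating the best pooled probe as in Lemma A.1(3).

Comparing the two bounds at $\sigma=0$ gives $\kappa\ge\mathrm{KL}_{\inf}(\bar\theta_\nu,y)\ge2\delta^2$. The law $\theta^\circ$ in Lemma A.1 gives the upper bound on $\kappa$.

If $N=o(L)$, then $n^*/N\to\infty$. The repeated probe in Case 1 of the proof of Lemma 5.1 is feasible in (3) for large $T$ and costs at most $(1+\varepsilon)L/\kappa$. Since $\varepsilon$ is arbitrary, the last assertion follows. ∎

### Proof of Proposition 6.2

The values of $U_\kappa$ at the point masses at 0 and 1 are $1-e^{-\kappa}$ and 1. This gives the stated $\kappa$. The upper bound $L/(2\Delta^2)$ follows from Proposition 6.1.

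For the other upper bound, put $\lambda=\lceil L/(N\Delta)\rceil$ and draw one reward. If it is nonzero, output $\lambda(y-1)$. Otherwise draw $\lambda$ more rewards, and output $\lambda y$ if all are zero and $-\infty$ if not. Since $\theta(0)^\lambda\le e^{-\lambda m(\theta)}$, this probe is valid. Its mean score is $\lambda\Delta$ and its mean cost is $1+\lambda/2$.

For the lower bound, take a feasible probe and let $a=\mathbb P(\tau\ge1)$. Apply (5), replacing the point mass at 0 by $\mathrm{Bernoulli}(2\Delta)$ and leaving the point mass at 1 unchanged. Pulls by agents of the second kind contribute no divergence, so
$$N\mathbb E_\nu\tau\ge L/\kappa+Na/2 .$$
If $a>1/2$ we are done. Otherwise use the following coupling in (4). When $\tau\ge1$, let $\vartheta$ be the true law. When $\tau=0$, let it be the point mass at 1 with probability $1/2+\Delta/(1-a)$, and the point mass at 0 otherwise. Then $\mathbb E\,m(\vartheta)=y$, and
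$$\frac LN\le a\,\mathrm{kl}\Big(\frac12,y\Big)+(1-a)\,\mathrm{kl}\Big(\frac12+\frac\Delta{1-a},y\Big)\le\frac{a\Delta^2}{(1-a)y(1-y)}\le11a\Delta^2 .$$
Hence $Na/2\ge L/(22\Delta^2)$. ∎

### Proof of Proposition 6.3

Draw one reward. If it is $1/2$, set $Z=1/2$. Otherwise draw $j$ more. Let $Z$ be their average if all lie in $\{0,1\}$, and let $Z=1$ if not.

For a law $\theta$, put $v=\theta(\{0,1\})$ and let $m'$ be its conditional mean on $\{0,1\}$. Then
$$\mathbb E_\theta Z=\frac{1-v}2+v\big(v^jm'+1-v^j\big)\ge m(\theta).$$
So $S=\log(1+b(y-Z))$ with $b=j^2\Delta\le1$ satisfies the hypothesis of Lemma A.1(3).

Under $\nu$, the mean cost is 2, and $Z$ has mean $1/2$ and variance $1/(4j^2)$. Therefore
$$\mathbb E_\nu S\ge b\Delta-b^2\Big(\frac1{4j^2}+\Delta^2\Big)\ge\frac{j^2\Delta^2}2,\qquad n^*\le\frac{4L}{j^2\Delta^2}.$$
Biasing the coins by $j\Delta\le1/4$ shows that
$$\mathrm{KL}_{\inf}(\bar\theta_\nu,y)\le\frac1j\,\mathrm{kl}\Big(\frac12,\frac12+j\Delta\Big)\le\frac{16j\Delta^2}3 .$$
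Multiplying the last two bounds gives $n^*\,\mathrm{KL}_{\inf}(\bar\theta_\nu,y)\le64L/(3j)\le22L/j$. ∎
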